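# Wavelet density estimation for size-biased samples with arbitrarily many strata

Claude

*Autonomous unpublished manuscript*

**Abstract**

A density on $[0,1]$ is to be estimated from independent observations, each distorted by its own known biasing function. There may be infinitely many strata, with one observation in each. Under one connectivity condition, and without smoothness or boundedness assumptions, we give a closed-form wavelet estimator that is consistent for square integrable densities, almost surely and in mean integrated squared error. Under the same condition, a second estimator is consistent in every $\mathcal L_p$, $1\le p<\infty$, that contains the density. The condition is also necessary for consistency over a class of perturbations of the target in three settings: nondecreasing biasing functions, strata whose laws overlap the target uniformly, and interval truncation of a positive density. For general designs, pairwise singularity of the laws does not ensure that a consistent estimator exists.

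**Key words:** Size-biased data; Stratified sample; Wavelet density estimation; Universal consistency; Detailed balance.

## 1 Introduction

Many sampling schemes favor some values of a variable over others. Instead of the density of interest $f$, the $i$th observation $Y_i$ then has density

$$f_i^Y(y)=\frac{g_i(y)f(y)}{\mu_i},\qquad \mu_i=\mu_i(f)=\int_0^1g_if,\tag{1}$$

where the biasing function $g_i$ is known and $\mu_i$ is not. Observations with a common biasing function form a stratum. Strata are often small. For instance, if the chance of detecting a tumor depends on both its size and the age of the patient, or if each subject is followed during a different time window, every observation is a stratum by itself.

The case of one stratum is well understood. Jones (1991) studied kernel estimators, Efromovich (2004) found sharp minimax constants, Chesneau (2010) treated wavelet block thresholding, and Liu and Xu (2016) proved $\mathcal L_p$-consistency of wavelet estimators.

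Our starting point is the theorem of Ramírez and Vidakovic (2010) for a fixed number of strata with positive biasing functions. They average projection estimators computed within the strata. They obtain consistency in mean integrated squared error (MISE) for $f\in\mathcal L_2$ when each stratum size $n_m$ tends to infinity, the number of coefficients tends to infinity and is $o(n_m)$, and every ratio $\mu_mf/g_m$ is bounded. Liu and Xu (2014) derived risk bounds over Besov classes for negatively associated stratified samples.

Connectivity conditions go back to Vardi (1985) and Gill et al. (1988), who estimate a distribution function from finitely many large biased samples. Clémençon and Laforgue (2022) give nonasymptotic bounds in that model. On a finite domain, Kleinberg et al. (2026) characterize consistent learning from conditional samples by connectivity of a graph. Truncation windows that are themselves an i.i.d. sample are treated by Woodroofe (1985), Efron and Petrosian (1999), and de Uña-Álvarez and Van Keilegom (2021). In these works the biasing functions are repeated or drawn from a common law. We know of no consistency theorem for unrestricted densities and an arbitrary sequence $g_1,g_2,\dots$.

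We prove such a theorem under a connectivity condition on the kernel $\sum_i\min\{g_i(x),g_i(y)\}/\mu_i$. The biasing functions may vanish, be unbounded, and be all different. In the setting of Ramírez and Vidakovic the condition holds automatically, and our estimator needs neither their bound on $\mu_mf/g_m$ nor their upper bound on the number of coefficients.

Section 2 constructs the estimator. Section 3 states the consistency theorems, a converse for three classes of designs, and a counterexample. Section 4 works out the condition in examples, and Section 5 discusses what remains open. The proofs are in the Appendix.

## 2 Wavelet density estimator

A *design* is a sequence of Borel functions $g_i:[0,1]\to[0,\infty)$. A density $f$ is *admissible* if $0<\mu_i(f)<\infty$ for all $i$. The $Y_i$ are independent with densities (1), and $\mathbb P_f$ is the law of the whole sequence. We write $|A|$ for Lebesgue measure and $\langle u,v\rangle=\int_0^1uv$.

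The usual coefficient estimates weight an observation by $\hat\mu_i/g_i(Y_i)$, where $\hat\mu_i$ is the harmonic mean of the biasing function over the stratum. In a stratum of size one this weight equals one, so the bias is left uncorrected. We therefore avoid estimating $\mu_i$, and use instead the fact that

$$f(y)\,f_i^Y(x)\min\Big\{1,\frac{g_i(y)}{g_i(x)}\Big\}=\frac{f(x)f(y)\min\{g_i(x),g_i(y)\}}{\mu_i}$$

is symmetric in $x$ and $y$. This is the detailed balance relation of the independence sampler (Hastings, 1970). Hatjispyros et al. (2015) used that sampler to remove length bias. A related idea appears in Thiede et al. (2016), who obtain the normalizing constants of finitely many biased samples as a stationary vector.

Let $\mathcal A$ be the countable algebra generated by the dyadic intervals and the sets $\{g_i>t\}$, $t$ rational. Fix a list $A_1,A_2,\dots$ of its members in which each appears infinitely often, and put $s_r=\mathbf 1_{A_r}-\mathbf 1_{A_r^c}$. Starting from $\ell_{r,0}=0$, define

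$$\chi_{r,i}(x,y)=\mathbf 1\{s_r(x)\ne s_r(y)\}\,\big(1-\ell_{r,i-1}(x)\big)\big(1-\ell_{r,i-1}(y)\big),$$

$$\ell_{r,i}(y)=\ell_{r,i-1}(y)+\frac1{r^2}\,\chi_{r,i}(Y_i,y)\min\Big\{1,\frac{g_i(y)}{g_i(Y_i)}\Big\},\qquad \xi_{r,i}=s_r\,\ell_{r,i}.\tag{2}$$

Thus $\ell_{r,i}(y)$ accumulates the acceptance probabilities of moves from $y$ to observations on the other side of the partition $(A_r,A_r^c)$. The damping factor $\chi_{r,i}$ is symmetric and ensures that $0\le\ell_{r,i-1}\le\ell_{r,i}\le1$. By detailed balance, $\langle f,\xi_{r,n}\rangle$ has mean zero whatever the $\mu_i$ are.

This suggests the pilot estimator

$$\bar f_n=\arg\min\Big\{\|h\|_2^2+\sum_{r=1}^n\langle h,\xi_{r,n}\rangle^2:\ h\in\mathcal L_2,\ \int_0^1h=1\Big\}.\tag{3}$$

The criterion equals $\langle h,Th\rangle$ with $Th=h+\sum_{r\le n}\langle h,\xi_{r,n}\rangle\xi_{r,n}$, so the minimizer is $T^{-1}1/\langle1,T^{-1}1\rangle$. Explicitly, let $\Gamma$ be the Gram matrix of $\xi_{1,n},\dots,\xi_{n,n}$, let $b_r=\langle1,\xi_{r,n}\rangle$, and let $a=(I+\Gamma)^{-1}b$. Then

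$$\bar f_n=\frac{1-\sum_{r\le n}a_r\xi_{r,n}}{1-a^\top b}.$$

Let $\{\phi_{J,k},\psi_{j,k}\}$ be any orthonormal wavelet basis of $\mathcal L_2([0,1])$. We estimate the coefficients by $\hat c_{j,k}=\langle\bar f_n,\phi_{j,k}\rangle$ and $\hat d_{j,k}=\langle\bar f_n,\psi_{j,k}\rangle$. For levels $J_0\le J$, set

$$\widetilde f_n=\sum_k\hat c_{J_0,k}\phi_{J_0,k}+\sum_{J_0\le j<J}\sum_kd^\star_{j,k}\psi_{j,k},\qquad|d^\star_{j,k}|\le|\hat d_{j,k}|.\tag{4}$$

The choice $J_0=J$ gives the projection estimator. Hard and soft thresholding, with arbitrary data-dependent thresholds, are also of this form.

## 3 Consistency for arbitrarily stratified data

For an admissible $f$, define

$$K_f(x,y)=\sum_{i=1}^\infty\frac{\min\{g_i(x),g_i(y)\}}{\mu_i(f)}\in[0,\infty].$$

Call two Borel sets $A$ and $B$ *linked* if, for some $\delta>0$,

$$\int_{A\setminus S}\int_{B\setminus S}K_f(x,y)\,dx\,dy=\infty\quad\text{for every Borel set $S$ with }|S|<\delta.\tag{5}$$

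Our connectivity condition is the following, with inclusions understood up to null sets.

**(C)** *Any two disjoint Borel sets $A,B$ of positive measure such that $B\subset\{f>0\}\subset A\cup B$ are linked.*

Removing $S$ in (5) removes an area of at most $2|S|$. Hence $A$ and $B$ are linked whenever $K_f=\infty$ on a subset of $A\times B$ of positive area. In particular, (C) holds if $K_f=\infty$ almost everywhere.

**Theorem 3.1.** *Let $f\in\mathcal L_2$ be admissible and satisfy (C). If the levels $J_0(n)\le J(n)$ are deterministic and $J_0(n)\to\infty$, then the estimator (4) satisfies*

$$\|\widetilde f_n-f\|_2\to0\ \text{ almost surely},\qquad\mathbb E\int_0^1(\widetilde f_n-f)^2\to0.$$

A more elaborate use of the functions $\xi_{r,n}$ removes square integrability and treats all the losses at once.

**Theorem 3.2.** *For every design there is an estimator $f_n^\circ$, a nonnegative finite Haar expansion based on $Y_1,\dots,Y_n$, with the following property. For every admissible density $f$ satisfying (C), and every $p\in[1,\infty)$ such that $f\in\mathcal L_p$,*

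$$\|f_n^\circ-f\|_p\to0\ \text{ almost surely},\qquad\mathbb E\|f_n^\circ-f\|_p^p\to0.$$

*The estimator does not depend on $p$.*

A constant estimator is consistent at one density, so a converse must concern a class. Let $\mathcal D(f)$ consist of the admissible densities $f'$ that are positive almost everywhere on $\{f>0\}$ and satisfy, for some constant $c=c(f')$,

$$f'\le c(1+f),\qquad\mu_i(f')\le c\,\mu_i(f)\quad\text{for all }i.$$

For example, if the uniform density is admissible, $\mathcal D(1)$ is the class of bounded, almost everywhere positive densities.

**Theorem 3.3.** *Let $f$ be admissible, and assume one of the following:*

*(a) every $g_i$ is nondecreasing;*

*(b) $\inf_i\int_0^1\min\{f,f_i^Y\}>0$;*

*(c) $f>0$ almost everywhere and every $g_i$ is the indicator of an interval.*

*Then the following statements are equivalent:*

*(i) $f$ satisfies (C);*

*(ii) the conclusions of Theorem 3.2 hold at every member of $\mathcal D(f)$;*

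*(iii) some estimator is $\mathcal L_1$-consistent in probability at every member of $\mathcal D(f)$;*

*(iv) the laws $\mathbb P_{f'}$, $f'\in\mathcal D(f)$, are pairwise singular.*

*Moreover, under (a), condition (C) holds if and only if $\sum_ig_i(t)/\mu_i=\infty$ for all $t\in(0,1)$. Under (c), it holds if and only if every $t\in(0,1)$ has a neighborhood contained in infinitely many of the intervals.*

**Remark.** Assumption (a) describes size bias in the literal sense. Assumption (b) holds for every design with finitely many strata. Under (a) or (c), the law of $Y_i$ may become asymptotically singular with respect to the target.

One might expect (iv) to imply (iii) for every design. This is false.

**Proposition 3.4.** *There is a design with $0\le g_i\le1$ for which distinct almost everywhere positive densities have mutually singular laws, but no estimator is $\mathcal L_1$-consistent in probability at all bounded, almost everywhere positive densities.*

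Theorems 3.1 and 3.2 are proved in Appendix A, and the other two results in Appendix B.

## 4 Examples

**Example 1.** Suppose that one almost everywhere positive biasing function occurs infinitely often. Then $K_f=\infty$ almost everywhere, so (C) holds for every admissible $f$, whatever the other strata are. This covers the setting of Ramírez and Vidakovic (2010). It also covers their simulation with $f(y)=6y(1-y)$ and biasing functions $y$, $y^{3/2}$ and $y^2$, where $f/g$ is unbounded in the last two strata.

Positivity is not needed. Let the design consist of functions $g^{(1)},\dots,g^{(M)}$, each occurring infinitely often, and let the sets $\{g^{(m)}>0\}$ cover $[0,1]$. As in Gill et al. (1988), join $m$ and $m'$ when $|\{g^{(m)}g^{(m')}f>0\}|>0$, and assume that this graph is connected. For $A,B$ as in (C), some set $\{g^{(m)}>0\}$ meets both in positive measure. Otherwise the strata meeting $A$ and those meeting $B$ would split the graph into two nonempty parts with no edge between them. Hence (C) holds.

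**Example 2.** Let $g_i(y)=y^{a_i}$ with $a_i\ge0$. An estimator that is $\mathcal L_1$-consistent for every density exists if and only if

$$\sum_it^{a_i}=\infty\quad\text{for every }t\in(0,1).$$

Sufficiency follows from $\mu_i\le1$ and Theorems 3.2 and 3.3. Conversely, suppose the series converges at $t$, and take $f=1$. Then $\sum_ig_i(s)/\mu_i=\sum_i(a_i+1)s^{a_i}<\infty$ for $s<t$, and Theorem 3.3 excludes consistency on $\mathcal D(1)$.

Thus every density can be recovered when $a_i=\sqrt{\log i}$, although all strata have size one and the bias grows without bound. This is impossible when $a_i=c\log i$, however small $c>0$ is.

**Example 3.** Let $g_i$ be the indicator of an interval $I_i$ of positive length, with $|I_i|\to0$. By Theorem 3.3, no estimator is consistent for all bounded, almost everywhere positive densities. This holds however slowly the lengths decrease and however often each point is covered.

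**Example 4.** Shrinking windows made of two intervals can suffice. Take powers of two $m_k\to\infty$ and numbers $\beta_k\in(0,1]$. At stage $k$, write $m=m_k$ and consider the cells

$$C_{ab}=\Big[\frac am+\frac b{m^2},\ \frac am+\frac{b+1}{m^2}\Big),\qquad0\le a,b<m.$$

For each pair $a<b$, take one observation with biasing function

$$g=\mathbf 1_{C_{ab}}+\beta_k\mathbf 1_{C_{ba}}.\tag{6}$$

Let $U,V$ be independent uniform variables, $a=\lfloor mU\rfloor$ and $b=\lfloor mV\rfloor$. For $u\in\mathcal L_1$,

$$m^2\int_{C_{ab}}u\to u(U),\qquad m^2\int_{C_{ba}}u\to u(V)\qquad\text{in mean as }k\to\infty.\tag{7}$$

This is clear for continuous $u$. It extends to $\mathcal L_1$ because each of the four variables is linear in $u$ and has absolute mean at most $\|u\|_1$.

Now take $\beta_k=1$, $m_k=2^k$, and a bounded positive $f$. Applying (7) to indicators shows that the contribution of stage $k$ to the integral in (5) is at least

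$$\frac{|A\setminus S|\,|B\setminus S|}{2\|f\|_\infty}-o(1).$$

So (C) holds. Yet stage $k$ contributes to $K_f$ only on an area of at most $2\cdot4^{-k}$, so $K_f$ is finite almost everywhere. This is why (C) is stated through integrals.

## 5 Concluding remarks

Under (C), consistent density estimation requires neither large strata nor bounds on the biasing functions. For the three classes of Theorem 3.3, no estimator is consistent on $\mathcal D(f)$ under a weaker condition.

We do not claim that (C) is necessary outside these classes. A characterization for all designs remains open, and by Proposition 3.4 it cannot be pairwise singularity. Our results concern independent observations and give no rates of convergence. The estimator (3) requires one linear system, whereas $f_n^\circ$ is a theoretical construction. We have not studied their finite-sample behavior.

## 6 Appendix

### A. Proofs of consistency

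Fix an admissible $f$. Put $\ell_r=\lim_n\ell_{r,n}$, $\xi_r=s_r\ell_r$ and $S_r=\{\ell_r>1/2\}$.

**Lemma A.1.** *The variable $Z=\sum_r\sup_n\langle f,\xi_{r,n}\rangle^2$ satisfies $\mathbb EZ\le7$. Moreover, almost surely,*

$$\int_{A_r\setminus S_r}\int_{A_r^c\setminus S_r}K_f(x,y)f(x)\,dx\,dy<\infty\quad\text{for every }r.\tag{8}$$

*Proof.* Fix $r$. Let $\Delta_i=\ell_{r,i}-\ell_{r,i-1}$, and let $\mathbb E_{i-1}$ denote expectation given $Y_1,\dots,Y_{i-1}$. These variables determine $\chi_{r,i}$, so

$$\mathbb E_{i-1}\Delta_i(y)=\frac1{r^2\mu_i}\int_0^1\chi_{r,i}(x,y)\min\{g_i(x),g_i(y)\}f(x)\,dx.\tag{9}$$

For $\zeta_i=\langle f,s_r\Delta_i\rangle$ we get

$$\mathbb E_{i-1}\zeta_i=\frac1{r^2\mu_i}\iint s_r(y)\chi_{r,i}(x,y)\min\{g_i(x),g_i(y)\}f(x)f(y)\,dx\,dy=0.$$

Indeed, the integrand is dominated by $g_i(x)f(x)f(y)$, and it is antisymmetric because $s_r(x)=-s_r(y)$ wherever $\chi_{r,i}(x,y)\neq0$.

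Thus $\langle f,\xi_{r,n}\rangle=\sum_{i\le n}\zeta_i$ is a martingale. Since $|\zeta_i|\le\langle f,\Delta_i\rangle\le r^{-2}$ and $\sum_i\langle f,\Delta_i\rangle\le1$, we have $\sum_i\zeta_i^2\le r^{-2}$. Doob's inequality gives $\mathbb E\sup_n\langle f,\xi_{r,n}\rangle^2\le4r^{-2}$, and summing over $r$ gives $\mathbb EZ\le7$.

If $y\in A_r\setminus S_r$ and $x\in A_r^c\setminus S_r$, then $\chi_{r,i}(x,y)\ge1/4$ for all $i$. By (9), the integral in (8) is at most $4r^2\sum_i\int\mathbb E_{i-1}\Delta_i$. This bound has expectation $4r^2\,\mathbb E\int\ell_r\le4r^2$. □

Let $\Omega_0$ be the event of probability one on which all $g_i(Y_i)$ are positive, $Z<\infty$, and (8) holds. In the rest of Appendix A we assume (C) and argue at a fixed outcome in $\Omega_0$. The functions and sets chosen below may therefore depend on the outcome.

**Lemma A.2.** *Let $u\in\mathcal L_1$ be nonzero almost everywhere on $\{f>0\}$. Suppose that $A=\{u>0\}$ satisfies $|A|>0$ and $\int_Af<1$. If $|A_{r_k}\triangle A|\to0$, then $\liminf_k\langle u,\xi_{r_k}\rangle>0$.*

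*Proof.* We have $us_r=|u|$ outside $A_r\triangle A$. Hence

$$\langle u,\xi_r\rangle\ge\frac12\int_{S_r}|u|-2\int_{A_r\triangle A}|u|.$$

If the conclusion fails, then $\int_{S_r}|u|\to0$ along a subsequence of $(r_k)$. Along it, $|S_r\cap\{u\ne0\}|\to0$.

By (C), the sets $A$ and $B=\{f>0\}\setminus A$ are linked, with some constant $\delta$. Choose $\tau>0$ with $|\{0<f<\tau\}|<\delta/2$. Far enough along the subsequence,

$$S=(S_r\cap\{u\ne0\})\cup(A_r\triangle A)\cup\{0<f<\tau\}$$

has measure less than $\delta$. Since $u\ne0$ almost everywhere on $A\cup B$, we have, up to null sets,

$$A\setminus S\subset A_r\setminus S_r,\qquad B\setminus S\subset(A_r^c\setminus S_r)\cap\{f\ge\tau\}.$$

Now (8) contradicts (5). □

**Proof of Theorem 3.1.** We combine Lemma A.2 with the weak compactness argument familiar from Tikhonov regularization (Engl et al., 1996). Write

$$R_n(h)=\sum_{r\le n}\langle h,\xi_{r,n}\rangle^2,\qquad R(h)=\sum_{r\ge1}\langle h,\xi_r\rangle^2.$$

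For each $r$, $\xi_{r,n}\to\xi_r$ in $\mathcal L_2$. Since $Z<\infty$, dominated convergence gives $R_n(f)\to R(f)<\infty$. By (3),

$$\|\bar f_n\|_2^2+R_n(\bar f_n)\le\|f\|_2^2+R_n(f)\le\|f\|_2^2+Z.\tag{10}$$

Every subsequence of $(\bar f_n)$ thus has a further subsequence converging weakly to some $h$ with $\int h=1$. Along it, $\langle\bar f_n,\xi_{r,n}\rangle\to\langle h,\xi_r\rangle$ for each $r$. Fatou's lemma gives

$$R(h)\le\liminf R_n(\bar f_n)<\infty.\tag{11}$$

Suppose that $h\ne f$. As both integrate to one, the sets $\{h>tf\}$ and $\{h<tf\}$ have positive measure for all $t$ near one. Choose such a $t$ with $|\{h=tf,\ f>0\}|=0$; this excludes only countably many values. Let $u=\pm(h-tf)$, with the sign chosen so that $A=\{u>0\}$ satisfies $\int_Af\le1/2$.

Since $R(h)$ and $R(f)$ are finite, $\langle u,\xi_r\rangle\to0$ as $r\to\infty$. But there are indices $r_k\to\infty$ with $|A_{r_k}\triangle A|\to0$, which contradicts Lemma A.2. Hence $h=f$.

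Now (10) and (11) give $\limsup\|\bar f_n\|_2^2\le\|f\|_2^2$ along the subsequence, so the weak convergence is strong. It follows that $\|\bar f_n-f\|_2\to0$ along the whole sequence. Also $\|\bar f_n-f\|_2^2\le4\|f\|_2^2+2Z$ by (10), so $\mathbb E\|\bar f_n-f\|_2^2\to0$ by dominated convergence.

Finally, let $P$ be the orthogonal projection onto the multiresolution space $V_{J_0}$. Parseval's identity gives $\|\widetilde f_n-P\bar f_n\|_2\le\|\bar f_n-P\bar f_n\|_2$. Therefore

$$\|\widetilde f_n-f\|_2\le2\|\bar f_n-f\|_2+2\|f-Pf\|_2,$$

and the last term tends to zero as $J_0\to\infty$. □

In $\mathcal L_1$, bounded sequences can lose mass to sets of vanishing measure. The next lemma, a form of the decomposition of Yosida and Hewitt (1952), keeps track of that mass.

Let $\mathcal B$ be the uniform closure of the $\mathcal A$-simple functions. It is closed under products and contains $\min\{1,g_i/c\}$ for every $c>0$. By induction in (2), it contains every $\xi_{r,n}$.

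**Lemma A.3.** *Every sequence of densities $h_n$ has a subsequence along which*

$$\langle h_n,\xi\rangle\to\langle h,\xi\rangle+\Lambda(\xi)\quad\text{for all }\xi\in\mathcal B.$$

*Here $h\ge0$, $\int h\le1$, and $\Lambda$ is a positive linear functional on $\mathcal B$. Moreover, for every Borel set $A$ there are indices $r_k\to\infty$ such that*

$$|A_{r_k}\triangle A|\to0,\qquad\Lambda(\mathbf 1_{A_{r_k}^c})\to0.\tag{12}$$

*Proof.* Let $\iota(y)=(s_r(y))_{r\ge1}$, and let $X$ be the closure of the range of $\iota$ in the compact metrizable space $\{-1,1\}^{\mathbb N}$. Composition with $\iota$ maps the indicators of clopen subsets of $X$ onto the indicators of members of $\mathcal A$. The range of $\iota$ is dense in $X$, and locally constant functions are dense in $C(X)$. Hence this composition is an isometric order isomorphism from $C(X)$ onto $\mathcal B$.

The images under $\iota$ of the measures $h_n(y)\,dy$ have a weakly convergent subsequence. Let $\lambda$ be the image of Lebesgue measure, and decompose the limit as $h_0\,d\lambda+d\sigma$ with $\sigma\perp\lambda$. Take $h=h_0\circ\iota$, and let $\Lambda$ be integration against $\sigma$.

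A $\lambda$-null set carrying $\sigma$ can be approximated in $(\lambda+\sigma)$-measure by clopen sets. This gives sets $N_k\in\mathcal A$ with $|N_k|\to0$ and $\Lambda(\mathbf 1_{N_k^c})\to0$. To obtain (12), take the union of $N_k$ with a finite union of dyadic intervals approximating $A$. □

Let $q_1,q_2,\dots$ list the dyadic step densities with rational values, each appearing infinitely often. They are $\mathcal L_1$-dense among all densities. For a nonnegative dyadic step function $q$, which may be a constant, define

$$\rho_n(h)=\sum_{r\le n}\max_{i\le n}\langle h,\xi_{r,i}\rangle^2,\qquad e_{n,k}(q)=\inf\Big\{\int(q_j-q)_+:\ \rho_n(q_j)<k\Big\},$$

with $\inf\emptyset=1$. The statistic $e_{n,k}(q)$ is nondecreasing in $n$. We compare it with $e(q)=\int(f-q)_+$.

**Lemma A.4.** *For every $k\geq1$ and every such $q$, $\lim_ne_{n,k}(q)\ge e(q)$. If $k>Z$, then $e_{n,k}(q)\le e(q)$ for all $n$.*

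*Proof.* The second claim follows from $\rho_n(f)\le Z$ and the continuity of $\rho_n$ on $\mathcal L_1$.

For the first, we may assume that the set defining $e_{n,k}$ is never empty. Choose densities $h_n$ with $\rho_n(h_n)<k$ and $\int(h_n-q)_+\le e_{n,k}(q)+1/n$. Pass to a subsequence as in Lemma A.3, and put $\nu(\xi)=\langle h,\xi\rangle+\Lambda(\xi)$. We have $\rho_m(h_n)<k$ for $m\le n$. Letting $n\to\infty$ and then $m\to\infty$ gives

$$\sum_r\sup_i\nu(\xi_{r,i})^2\le k.$$

We claim that $h\le f$ almost everywhere. If not, choose $t>1$ such that $u=h-tf$ is nonzero almost everywhere on $\{f>0\}$ and $A=\{u>0\}$ has positive measure. Then $\int_Af\le1/t<1$. Since $\xi_{r,i}\ge-\mathbf 1_{A_r^c}$ and $\Lambda$ is positive,

$$\langle u,\xi_r\rangle=\lim_i\langle u,\xi_{r,i}\rangle\le\sup_i|\nu(\xi_{r,i})|+\Lambda(\mathbf 1_{A_r^c})+t\sup_i|\langle f,\xi_{r,i}\rangle|.$$

The right side tends to zero along the indices in (12). This contradicts Lemma A.2 and proves the claim.

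For every $r$ we now have

$$\limsup_n\int\min\{h_n,q\}\le\int_{A_r}q+\int_{A_r^c}f+\Lambda(\mathbf 1_{A_r^c}).$$

Along the indices given by (12) for the set $\{f>q\}$, the right side tends to $\int\min\{f,q\}=1-e(q)$. Since $\int(h_n-q)_+=1-\int\min\{h_n,q\}$, the first claim follows. □

**Proof of Theorem 3.2.** *Step 1: consistency in $\mathcal L_1$.* Recovering a point from lower approximations to its distances is an idea from the theory of regularizable operators (Petunin and Plichko, 1980). The comparison of accuracy levels below follows Lepski (1990).

Let $k(n,j)$ be the least $k$ with $e_{n,k}(q_k)\le2^{-j}$. It exists because $\rho_n\le n$ on densities, so $k=n+1$ qualifies. It is nondecreasing in $n$. By Lemma A.4, it is bounded by any $k>Z$ with $e(q_k)\le2^{-j}$.

Hence $k(n,j)$ equals some $k_j$ for all large $n$, and Lemma A.4 gives

$$\|q_{k_j}-f\|_1=2e(q_{k_j})\le2^{1-j}.$$

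Let $j(n)$ be the largest $j\in\{1,\dots,n\}$ such that

$$\|q_{k(n,l)}-q_{k(n,j)}\|_1\le2^{2-l}\quad\text{for }1\le l\le j,$$

and set $\check f_n=q_{k(n,j(n))}$. Each fixed $j$ qualifies for all large $n$, and then $\|\check f_n-f\|_1\le2^{2-j}+2^{1-j}$. Thus $\|\check f_n-f\|_1\to0$.

*Step 2: truncation.* Put $\kappa(L)=2^{L^2}$. Let $L_n$ be the largest $L\in\{0,\dots,n\}$ such that

$$\int(\check f_n-2^l)_+\le e_{n,\kappa(L)}(2^l)+2^{-l^2}\quad\text{for all integers }0\le l<L.$$

Define

$$f_n^\circ=\min\{\check f_n,2^{L_n}\}.$$

This is a nonnegative dyadic step function, hence a finite Haar expansion. It is measurable because all the choices above range over countable sets.

For fixed $l$, $\int(\check f_n-2^l)_+\to e(2^l)$. By Lemma A.4, each fixed $L$ eventually qualifies, so $L_n\to\infty$. Therefore $\|f_n^\circ-f\|_1\to0$. This norm is at most 2, so its expectation also tends to zero.

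*Step 3: the case $p>1$.* Let $f\in\mathcal L_p$. If $\kappa(L_n)>Z$, then Lemma A.4 and the bound $f_n^\circ\le2^{L_n}$ give

$$\int(f_n^\circ-2^l)_+\le\int(f-2^l)_++2^{-l^2}\quad\text{for all }l\ge0.$$

For $x\ge0$ and integers $a\ge0$,

$$4^{-p}x^p\mathbf 1\{x\ge2^{a+1}\}\le\sum_{l\ge a}2^{l(p-1)}(x-2^l)_+\le C_p\,x^p\mathbf 1\{x>2^a\}.$$

The lower bound comes from the term with $2^{l+1}\le x<2^{l+2}$, and the upper bound from a geometric sum. Consequently, when $\kappa(L_n)>Z$,

$$\int_{\{f_n^\circ\ge2^{a+1}\}}(f_n^\circ)^p\le4^p\Big(C_p\int_{\{f>2^a\}}f^p+\sum_{l\ge a}2^{lp-l^2}\Big).\tag{13}$$

This applies to all large $n$, so the functions $(f_n^\circ)^p$ are uniformly integrable on $[0,1]$. Together with Step 2, this gives $\|f_n^\circ-f\|_p\to0$.

When $\kappa(L_n)>Z$, (13) with $a=0$ bounds $\|f_n^\circ\|_p^p$ by a constant depending only on $p$ and $\|f\|_p$. Otherwise $\|f_n^\circ\|_p^p\le2^{pL_n}\le2^{p^2}\kappa(L_n)\le2^{p^2}Z$. Since $\mathbb EZ<\infty$, dominated convergence gives $\mathbb E\|f_n^\circ-f\|_p^p\to0$. □

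### B. Proofs of necessity

Write $\bar g_i=g_i/\mu_i(f)$ and $G=\sum_i\bar g_i$.

**Lemma B.1.** *Statement (iv) of Theorem 3.3 fails in each of the following cases.*

*(I) $G$ is finite on a set of positive measure.*

*(II) There are an almost everywhere positive function $w:[0,1]\to[0,1]$ and a Borel set $A$ with $0<\int_Af<1$ such that the density $f_1\propto wf$ satisfies*

$$\sum_i\min\{\mathbb P_{f_1}(Y_i\in A),\ \mathbb P_{f_1}(Y_i\notin A)\}<\infty.$$

*Proof.* (I) Let $w=1/(1+G)$, with $w=0$ where $G=\infty$. Then $\int w>0$, and the numbers $\epsilon_i=\int\bar g_iw$ have sum at most one. The density $f'\propto f+w$ belongs to $\mathcal D(f)$. It differs from $f$, since otherwise $\epsilon_i=\int w$ for every $i$.

Under $f'$, the density of $Y_i$ is $\bar g_i(f+w)/(1+\epsilon_i)\ge f_i^Y/(1+\epsilon_i)$. As $\prod_i(1+\epsilon_i)<3$, we obtain $\mathbb P_{f'}\ge\mathbb P_f/3$.

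(II) The densities $f_1$ and $f_2\propto(1+\mathbf 1_A)f_1$ are distinct members of $\mathcal D(f)$. Let $B_i$ be whichever of $A$ and $A^c$ is more likely for $Y_i$ under $f_1$. Passing from $f_1$ to $f_2$ multiplies the density of $Y_i$ by a factor in $[1/2,2]$ that is constant on $B_i$. Hence the event $\{Y_i\in B_i\text{ for all }i\}$ has positive probability under both laws, and the conditional laws given this event coincide. □

**Proof of Theorem 3.3.** *(i) implies (ii).* Let $f'\in\mathcal D(f)$, so that $K_{f'}\ge K_f/c$. Let $A,B$ be as in (C) for $f'$, and put $D=\{f>0\}\subset A\cup B$. If $|B\cap D|>0$, apply (C) for $f$ to the pair $(A,B\cap D)$. Otherwise $D\subset A$, and we apply it to the pair $(B,D)$. In either case $A$ and $B$ are linked for $K_{f'}$, because the kernel is symmetric. So $f'$ satisfies (C), and Theorem 3.2 applies.

Clearly (ii) implies (iii). Under (iii), for any two members of $\mathcal D(f)$, some subsequence of the estimator is almost surely consistent at both. This gives (iv).

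It remains to show that (iv) fails when (C) fails.

*Case (a).* Here $G$ is nondecreasing and $K_f(x,y)=G(\min\{x,y\})$. If $G=\infty$ on $(0,1)$, then (C) holds. Otherwise Lemma B.1(I) applies, so (iv) fails, and hence so does (C). This also proves the stated form of (C).

*Case (b).* Let $\eta>0$ be the infimum in (b), so that $\int\min\{\bar g_i,1\}f\ge\eta$ for all $i$. Choose $T>0$ with $\int(f-T)_+\le\eta/2$, and put $c=\eta/(8T)$. Then

$$\int_{\{f>0\}}\min\{\bar g_i,1\}\ge4c\quad\text{for all }i.$$

Suppose that $A,B$ violate (C). Let $N_B=\{i:\int_B\min\{\bar g_i,1\}\ge2c\}$, and let $N_A$ be its complement. For $i\in N_A$ we have $\int_A\min\{\bar g_i,1\}\ge2c$.

There are sets $S$ of arbitrarily small measure, in particular with $|S|<c$, for which the integral in (5) is finite. Since $\min\{x,y\}\ge\min\{x,1\}\min\{y,1\}$ for $x,y\ge0$, each such set satisfies

$$c\sum_{i\in N_B}\int_{A\setminus S}\min\{\bar g_i,1\}+c\sum_{i\in N_A}\int_{B\setminus S}\min\{\bar g_i,1\}<\infty.$$

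A series of finite nonnegative terms $x_i$ converges whenever $\sum\min\{x_i,1\}$ does. Therefore

$$H=\mathbf 1_A\sum_{i\in N_B}\bar g_i+\mathbf 1_B\sum_{i\in N_A}\bar g_i$$

is finite almost everywhere.

If $\int_Af=0$, then $N_A$ is empty, $G=H$ on $A$, and Lemma B.1(I) applies. Otherwise $0<\int_Af<1$. Put $w=1/(1+H)$ and choose $\tau>0$ with $\int_{\{w<\tau\}}f\le\eta/2$. Then $\int\bar g_iwf\ge\tau\eta/2$ for all $i$. For $f_1\propto wf$ it follows that

$$\sum_{i\in N_B}\mathbb P_{f_1}(Y_i\in A)+\sum_{i\in N_A}\mathbb P_{f_1}(Y_i\notin A)\le\frac2{\tau\eta}\int Hwf\le\frac2{\tau\eta},$$

and Lemma B.1(II) applies.

*Case (c).* Write $g_i=\mathbf 1_{I_i}$. Suppose first that each $t\in(0,1)$ has an open neighborhood $O_t$ contained in infinitely many $I_i$. Since $\mu_i\le1$, we have $K_f=\infty$ on $O_t\times O_t$. Sets $A,B$ as in (C) partition $[0,1]$ up to a null set, and some $O_t$ meets both in positive measure. Otherwise the neighborhoods essentially contained in $A$, and those essentially contained in $B$, would split $(0,1)$ into two disjoint nonempty open sets. Thus (C) holds.

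Suppose instead that every neighborhood of some $t\in(0,1)$ lies in only finitely many $I_i$. Let $N$ be the set of indices $i$ for which $t$ is interior to $I_i$, and write the endpoints of these intervals as $t-a_i$ and $t+b_i$. Choose $\theta>0$ with $a_i\ne\theta b_i$ for all $i\in N$, and put

$$d(y)=\max\{t-y,\ \theta(y-t)\},\qquad c_i=\min\{a_i,\theta b_i\},\qquad T_i=I_i\cap\{d>c_i\}.$$

Each $T_i$ has positive length, and for every $v>0$ only finitely many $c_i$ are at least $v$. Define

$$\epsilon_i=2^{-i}\int_{T_i}f,\qquad W(v)=\prod_{i\in N:\ c_i\ge v}\epsilon_i,\qquad w(y)=W(d(y))\quad(y\neq t).$$

Then $0<w\le1$, $W$ is nondecreasing, and $W(c_i)\le\epsilon_iW(v)$ for $v>c_i$.

For $i\in N$, the part of $I_i$ on one side of $t$ lies in $\{d\le c_i\}$, so the integral of $wf$ over it is at most $W(c_i)$. On the other hand, $\int_{T_i}wf\ge2^iW(c_i)$. With $A=[0,t]$, the $i$th term of the series in Lemma B.1(II) is therefore at most $2^{-i}$ for $i\in N$, and it is zero for $i\notin N$. So (iv) fails, and hence so does (C). □

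**Proof of Proposition 3.4.** We use the design (6). Set $m_0=1$ and $\tau_0=1/2$. For $k\ge1$, put

$$\gamma_k=\frac{10^{-3}\,4^{-k}\,\tau_{k-1}}{m_{k-1}^2},\qquad\beta_k=\gamma_k\tau_{k-1},\qquad\tau_k=\beta_k\tau_{k-1},$$

and choose a power of two $m_k$ with $m_k^2\beta_k\ge1$. Then $m_k>m_{k-1}$, so the partitions into cells are nested.

*Singularity.* Let $f\ne f'$ be positive almost everywhere. Let $\pi_{ab}$ and $\pi'_{ab}$ be the respective probabilities that the stage-$k$ observation indexed by $a<b$ falls in $C_{ba}$. By (7), $\pi_{ab}/\beta_k\to f(V)/f(U)$ in probability on $\{U<V\}$, and likewise for $f'$. Fatou's lemma and $m_k^2\beta_k\ge1$ give

$$\liminf_k\sum_{a<b}\Big(\sqrt{\pi_{ab}}-\sqrt{\pi'_{ab}}\Big)^2\ge\mathbb E\bigg[\bigg(\sqrt{\frac{f(V)}{f(U)}}-\sqrt{\frac{f'(V)}{f'(U)}}\bigg)^2\mathbf 1\{U<V\}\bigg].$$

The right side is positive because $f'/f$ is not constant. Hence the squared Hellinger distances between the marginals of $\mathbb P_f$ and $\mathbb P_{f'}$ have infinite sum. Product measures with this property are mutually singular (Kakutani, 1948).

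*Two priors.* Start from either $v_0=1$ or $v_0=1-\frac12\mathbf 1_{[0,1/2)}$. We construct random functions $v_k$ that are constant on the stage-$k$ cells and take values in $[\tau_k,1]$. Given $v_{k-1}$, for each pair $a<b$ put

$$\pi=\frac{\beta_kv_{k-1}(C_{ba})}{v_{k-1}(C_{ab})+\beta_kv_{k-1}(C_{ba})}\le\gamma_k.$$

Independently for each pair, with probability $(\gamma_k-\pi)/(1/2-\pi)\le2\gamma_k$, replace the value on $C_{ab}$ by $\beta_kv_{k-1}(C_{ba})$. Call the result $v_k$.

We have $\tau_k\le v_k\le v_{k-1}$ and $\mathbb E|\{v_k\ne v_{k-1}\}|\le\gamma_k$. By the Borel–Cantelli lemma, $v=\lim v_k$ is almost surely positive almost everywhere. Also

$$\mathbb E\|v_k-v\|_1\le\sum_{j>k}\gamma_j.\tag{14}$$

The two choices of $v_0$ thus give two priors on bounded, almost everywhere positive densities $v/\int v$.

*The two mixtures are close.* Consider an auxiliary experiment in which the stage-$k$ observations are generated from $v_k$ instead of $v$. A replacement changes the probability of $C_{ba}$ from $\pi$ to $1/2$, so its average is exactly $\gamma_k$. Given all earlier stages, the stage-$k$ observations are therefore independent. Each is uniform on $C_{ba}$ with probability $\gamma_k$ and uniform on $C_{ab}$ otherwise. Hence the law of the auxiliary sequence does not depend on $v_0$.

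Since $v\le v_k$, for a stage-$k$ biasing function $g$ the densities proportional to $gv$ and $gv_k$ are at total variation distance at most

$$\frac{\int g(v_k-v)}{\int gv_k}\le\frac{m_k^2}{\tau_k}\int g(v_k-v).$$

The biasing functions of one stage sum to at most one. Condition on $(v_k)_{k\geq 0}$, sum over the observations, and use (14). The actual and auxiliary sequences are then at total variation distance at most

$$\sum_{k\geq1}\frac{m_k^2}{\tau_k}\sum_{j>k}\gamma_j\le10^{-3}\sum_jj\,4^{-j}<10^{-3}.$$

So the two mixture laws of the entire sequence $(Y_i)$ are within $0.002$ of each other.

By (14) and Markov's inequality, $\|v-v_0\|_1\le0.01$ with probability at least $0.9$. On this event, the mass that $v/\int v$ gives to $[0,1/2)$ is at least $0.49$ under the first prior and at most $0.34$ under the second.

Suppose that $\hat f_n$ were consistent at all bounded, almost everywhere positive densities. The probability of $\{\int_0^{1/2}\hat f_n>0.4\}$ would then have lower limit at least $0.9$ under the first mixture, and upper limit at most $0.1$ under the second. This contradicts the bound $0.002$. □
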